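# A Margin Condition for Tractable Circuit Finding in Artificial Neural Networks of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the smallest circuit that reproduces the behavior of a neural network is intractable in general, and network size is usually blamed. We ask how many distinguishable circuits a network actually has, and whether they can be listed. For ReLU networks with normalized Frobenius norms, we prove that this number is bounded independently of width, depth and input dimension. A list can be computed efficiently in which every way of deleting hidden units has a representative that is no larger and behaves almost identically on all inputs. Circuit finding thereby becomes fixed-parameter tractable in one parameter κ, the inverse normalized margin. Our algorithms return a sufficient circuit no larger than the smallest one that is sufficient with a given margin. Up to polynomial factors they take time $2^{O(\kappa^2)}$, for local queries at any depth and for global queries at fixed depth. Unbounded depth costs global queries a polylogarithmic factor in the exponent. The exponent $\kappa^2$ is optimal under Gap-ETH. Tractability extends to every finite Schatten norm and fails for the spectral norm.

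**Keywords:** interpretability; circuit finding; artificial neural networks; parameterized complexity; margin; weight decay.

> A map is not the territory it represents, but, if correct, it has a similar structure to the territory, which accounts for its usefulness.
>
> Alfred Korzybski (1933)

## Introduction

A researcher with full access to an artificial neural network can lesion any set of its units, but there are exponentially many sets to try. Adolfi, Vilas, and Wareham (2024) formalized the resulting search as two problems, Minimum Locally Sufficient Circuit (MLSC) and Minimum Globally Sufficient Circuit (MGSC). They proved both NP-hard and hard to approximate. They also proved both W[1]-hard when the largest weight, the largest bias and the circuit size are parameters.

Their analysis deliberately avoids parameters that bound the size of the network, and it finds no source of tractability among the others. This suggests a question about the search space itself. *How many different things can lesions do to a network, and can one list a smallest circuit for each?* We show that the answer is governed by the norm of the weights relative to the resolution at which outputs are read, whatever the number of neurons.

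**Overview.** In **[§1] Circuit Finding and Scale**, we review the closest work. Our **[§2] Conceptualization and Formalization** adds a margin to the two queries and introduces *atlases*, which are short lists representing all circuits. The **[§3] Computational Complexity Analyses** collect the tools and conjectures we use. The **[§4] Complexity-Theoretic Results** construct atlases, derive the algorithms and prove lower bounds. The **[§5] Discussion** considers implications and limitations.

## §1 Circuit Finding and Scale

**I. Searching for minimum circuits.** Adolfi, Vilas, and Wareham (2025) extended the hardness results to many other queries and found tractability in weaker requests, such as quasi-minimal circuits. Hadad, Katz, and Bassan (2026) compute circuits certified over continuous input domains. Their route to minimum size assumes a monotone faithfulness criterion and calls verifiers and hitting-set solvers. We know of no earlier fixed-parameter algorithm for minimum sufficient circuits whose parameter leaves both width and depth free.

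**II. Compressing networks.** Provable pruning and compression methods bound the size of some network that approximates a given one, often after changing its weights (e.g., Baykal et al., 2019; Wang, Wang, & Ziyin, 2026). Circuit finding must leave the weights alone and compete with the best circuit in the given instance.

**III. Measuring networks by norms.** Our parameter comes from generalization theory (Neyshabur, Tomioka, & Srebro, 2015). Golowich, Rakhlin, and Shamir (2018) used it to obtain size-independent sample complexity. They showed that a deep network with a bounded product of Schatten norms must have a nearly rank-one layer. That insight motivates our Lemmas 4 and 5. Statistical bounds do not themselves provide a way to find circuits.

## §2 Conceptualization and Formalization

### §2.1 Neural network architecture

Write $\sigma$ for the coordinatewise ReLU, $\odot$ for the coordinatewise product, and $\mathbb B$ for the Euclidean unit ball of the relevant dimension.

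**Definition 1** (Multi-layer perceptron). An MLP $\mathcal M$ consists of rational matrices $W_1,\dots,W_L$ joining layers $0,\dots,L$, together with a possibly empty set of *pinned* units. Its number of units is $|\mathcal M|$. Put $R=\prod_\ell\|W_\ell\|_F$.

Biases are represented by one pinned unit of constant value 1 in each non-output layer. These units are included in the matrices and the input vector, so our norms account for biases.

**Definition 2** (Circuit). A *mask* for a layer is a 0/1 vector $z$ that equals 1 on pinned units, and $|z|$ is its number of ones. A *circuit* is a tuple of masks $\mathcal C=(z_0,\dots,z_{L-1})$, of size $|\mathcal C|=\sum_\ell|z_\ell|$. On input $x$ it computes
$$h_0=z_0\odot x,\qquad v_\ell=W_\ell h_{\ell-1},\qquad h_\ell=z_\ell\odot\sigma(v_\ell).$$
Its *score* is $f_{\mathcal C}(x)=v_L$. Its *output* records which coordinates of the score are nonnegative. The all-ones masks give $\mathcal M$ itself.

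These are the circuits of Adolfi et al. (2024), with sizes shifted by a constant that depends only on $\mathcal M$.

### §2.2 Interpretability queries

A circuit is *sufficient* on a set $X$ if it has the same output as $\mathcal M$ throughout $X$. It is *γ-robust* on $X$ if, in addition, every coordinate of its score has absolute value at least $\gamma$ throughout $X$.

**Problem 1.** γ-MLSC

*Input:* An MLP $\mathcal M$, an input $x$, and $\gamma>0$. Put $X=\{x\}$.

*Output:* A circuit that is sufficient on $X$ and no larger than the smallest γ-robust circuit, provided one exists.

**Problem 2.** γ-MGSC

*Input:* An MLP $\mathcal M$ and $\gamma>0$. Let $X$ be the set of all Boolean inputs.

*Output:* As in Problem 1.

The returned circuit must be exactly sufficient, and there is no approximation factor on its size. The only concession is that it need not beat circuits whose scores come within $\gamma$ of the decision threshold. Our parameter is
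$$\kappa=\max\{2,\ rR/\gamma\},\qquad r=\max_{x\in X}\|x\|.$$
Define $\kappa_p$ in the same way using the Schatten $p$-norm, which is the $\ell_p$ norm of the singular values. Thus $\kappa=\kappa_2$, and $\kappa_\infty$ uses the spectral norm.

Bounding $\kappa$ does not bound the size of the network. For example, splitting a hidden unit into $m$ copies, with incoming and outgoing weights divided by $\sqrt m$, preserves both $f_{\mathcal M}$ and $R$.

**Definition 3** (Atlas). Let $0<\varepsilon\le1/2$. An *ε-atlas at $x$* is a list of circuits in which every circuit $\mathcal C$ has a representative $\mathcal C'$ satisfying
$$|\mathcal C'|\le|\mathcal C|,\qquad \|f_{\mathcal C'}(x)-f_{\mathcal C}(x)\|\le\varepsilon R\|x\|.$$
A *uniform ε-atlas* is such a list for the circuits that keep the whole input layer, with one representative serving for all real $x$ simultaneously.

## §3 Computational Complexity Analyses

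Throughout, "poly" is a polynomial in the encoding length whose degree is an absolute constant. A problem is fixed-parameter tractable (FPT) in $\kappa$ if it can be solved in time $F(\kappa)\cdot\mathrm{poly}$ for a computable $F$. Randomized algorithms succeed with probability at least $9/10$. Table 1 summarizes our results.

| Parameter | γ-MLSC | γ-MGSC (randomized) |
|---|---|---|
| $\kappa$, fixed depth $L\ge3$ | $2^{\Theta(\kappa^2)}$ | $2^{\Theta(\kappa^2)}$ |
| $\kappa$, any depth | $2^{\Theta(\kappa^2)}$ | $2^{O(\kappa^2\log^3\kappa)}$ |
| $\kappa_p$ for fixed $p<\infty$, any depth | FPT | FPT |
| $\kappa_\infty=O(1)$, $L=3$ | NP-hard | NP-hard |

*Table 1: Complexity up to polynomial factors. Exponential lower bounds assume Conjecture 1.*

**A problem of known complexity.** We reduce from the following.

**Problem 3.** GAP-3SAT

*Input:* A CNF formula with $n$ variables and $m$ clauses. Each clause has one to three variables, and each variable occurs in between 1 and $D$ clauses.

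*Output:* YES if the formula is satisfiable, and NO if every assignment satisfies at most $(1-\alpha)m$ clauses.

This problem is NP-hard for suitable constants $D$ and $\alpha>0$ (Arora et al., 1998; Papadimitriou & Yannakakis, 1991).

**Conjecture 1** (Gap-ETH). For some constants $D$ and $\alpha>0$, GAP-3SAT has no randomized $2^{o(n)}$-time algorithm.

This is the standard bounded-occurrence form of the hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017).

**Probabilistic tools.** We use two published results.

**Fact 1** (Sudakov–Fernique; Vershynin, 2018, Theorem 7.2.11). If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

**Fact 2** (Jogdeo & Samuels, 1968). A sum of independent Bernoulli variables with mean $\mu$ is at most $\lceil\mu\rceil$ with probability at least $1/2$.

We also borrow three techniques. Guessing coarse information, solving a relaxation and rounding it is familiar from dense optimization (Arora, Karger, & Karpinski, 1999). Lemma 2 uses pipage rounding (Ageev & Sviridenko, 2004). Lemma 3 turns the Gaussian shift proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991, §3.3) into a sampling algorithm.

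**Arithmetic.** We describe singular value decompositions, norms and Gaussian samples as exact. Polynomially many bits suffice. Each normalized matrix can be replaced by an exponentially close one with a rational decomposition, and the remaining rounding errors are absorbed by slightly increasing the constants below.

## §4 Complexity-Theoretic Results

By positive homogeneity, when constructing atlases we may assume that $\|W_\ell\|_F=1$ and $x\in\mathbb B$. (If a matrix or the input is zero, all scores vanish.) Every layer map is then 1-Lipschitz and keeps its argument inside $\mathbb B$. The letter $k$ denotes a positive integer.

### §4.1 Tractability of local queries

**Theorem 1.** An ε-atlas at $x$ with $2^{O(1/\varepsilon^2)}$ entries can be computed deterministically in time $2^{O(1/\varepsilon^2)}\,\mathrm{poly}$.

**Theorem 2.** γ-MLSC can be solved deterministically in time $2^{O(\kappa^2)}\,\mathrm{poly}$.

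Allowing each layer an error of $\varepsilon/L$ would put the depth in the exponent. We instead allow each layer an error proportional to the norm that the signal loses there. These losses sum to at most 1.

**Lemma 1.** Let $\|W\|_F\le1$ and $0<\beta\le1$. One can list a set $Q\subseteq W\mathbb B$ of size $O(8^k/\beta^2)$ such that every $h\in\mathbb B$ has some $q\in Q$ with
$$\|q\|\le\|Wh\|,\qquad \|Wh-q\|\le\frac{6(\|h\|-\|Wh\|)}{\sqrt k}+3\beta.$$

*Proof.* In singular bases, $v=Wh$ has coordinates $v_i=s_ih_i$, where $s_1\ge s_2\ge\cdots$. Put $\eta=\|h\|-\|v\|$, $\tau^2=\sum_{i\ge2}s_i^2$, and $h_\perp=(h_2,h_3,\dots)$. Since $s_1^2\le1-\tau^2$ and $s_2^2\le1/2$, both $\tau^2\|h\|^2$ and $\|h_\perp\|^2/2$ are at most
$$\|h\|^2-\|v\|^2\le2\eta\|h\|.$$
Hence $\tau\|h_\perp\|\le3\eta$.

Let $m$ be the least positive multiple of $\beta$ with $m\ge\tau\|h_\perp\|$, so $m\le3\eta+\beta$. Cauchy–Schwarz gives $\sum_{i\ge2}|v_i|\le m$. For $i>k+1$ we have $s_i^2\le\tau^2/k$, so those coordinates of $v$ have total norm at most $m/\sqrt k$.

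Set those coordinates to zero. Round $v_1$ toward zero to a multiple of $\beta$, and round $v_2,\dots,v_{k+1}$ toward zero to multiples of $m/k$. The result $q$ has error at most $\beta+2m/\sqrt k$, which gives the stated bound. No coordinate grows in absolute value, so $\|q\|\le\|v\|$ and $q\in W\mathbb B$.

There are $O(1/\beta)$ choices each for $m$ and $q_1$. There are at most $2^k\binom{2k}{k}\le8^k$ vectors in $\mathbb Z^k$ of $\ell_1$ norm at most $k$. List all the resulting points that lie in $W\mathbb B$. ∎

Take $\beta=1/\sqrt k$ and choose preimages. This gives a *test set* $T(W)\subseteq\mathbb B$ of size $2^{O(k)}$ such that every $h\in\mathbb B$ has some $h'\in T(W)$ with $\|W(h-h')\|\le9/\sqrt k$.

**Lemma 2.** Let $\|W\|_F\le1$, and let vectors $h,q$, an integer $u$, and $\eta>0$ be given. Call a mask $z$ *admissible* if $|z|=u$ and $\|W(z\odot h)\|\ge\|h\|-\eta$. If an admissible mask exists, one can find in time $6^k\,\mathrm{poly}$ a mask $z'$ with $|z'|=u$ such that, for every admissible $z$,
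$$\|W(z'\odot h)-q\|\le\|W(z\odot h)-q\|+4\eta/\sqrt k.$$

*Proof.* Let $e$ be a top left singular vector. Write the columns of $W$ as $a_j=b_je+\tilde a_j$ with $\tilde a_j\perp e$, and put $\tau^2=\sum_j\|\tilde a_j\|^2$. Fix an admissible $z$ and let $S$ be the set it deletes.

*Deleted units have little mass.* The sum of $|h_j|\|a_j\|$ over all units is at most $\|h\|$. Over the retained units it is at least $\|h\|-\eta$. Moreover, both $\tau^2\|h\|^2$ and $\sum_{j\in S}h_j^2$ are at most $\|h\|^2-\|W(z\odot h)\|^2\le2\eta\|h\|$. Therefore
$$\sum_{j\in S}|h_j|\|a_j\|\le\eta,\qquad \tau^2\sum_{j\in S}h_j^2\le4\eta^2.\tag{1}$$

Call $j$ *heavy* if $\|\tilde a_j\|^2>\tau^2/k$, and *light* otherwise. There are at most $k$ heavy units. Give each light unit an integer *class* $c_j$ by rounding $kh_jb_j/\eta$ toward zero. Its residual $\rho_j=h_ja_j-(c_j\eta/k)e$ satisfies
$$\|\rho_j\|^2\le\frac\eta k|h_j|\|a_j\|+\frac{\tau^2}{k}h_j^2.$$
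By (1), summing over the light members of $S$ gives
$$\sum|c_j|\le k,\qquad \sum\|\rho_j\|^2\le5\eta^2/k.\tag{2}$$

*Guessing.* Guess the heavy members of $S$ and the number of members of $S$ in each class. By (2), the nonzero classes form a multiset of integers whose absolute values sum to at most $k$. Counting signed compositions bounds the number of such multisets by $1+\sum_{i=1}^k2\cdot3^{i-1}=3^k$. The count in class 0 is then determined by $u$. So there are at most $6^k$ guesses.

For each guess, minimize the convex quadratic function
$$\Phi(\lambda)=\Big\|Wh-q-\sum_j\lambda_jh_ja_j\Big\|^2+2\sum_{j\text{ light}}\lambda_j\|\rho_j\|^2.$$
Here $\lambda$ has entries in $[0,1]$, vanishes on pinned units, and has the guessed heavy entries and class sums. For the correct guess the indicator of $S$ is feasible. By (2), the minimum is then at most $\|W(z\odot h)-q\|^2+10\eta^2/k$.

*Rounding.* Define $\Psi\le\Phi$ by replacing $\lambda_j$ with $\lambda_j(1-\lambda_j)$ in the last sum. Class sums are integers, so a nonintegral $\lambda$ has two fractional entries $i,j$ in one class. Along the line that raises $\lambda_i$ and lowers $\lambda_j$ equally, the quadratic coefficient of $\Psi$ is
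$$\|\rho_i-\rho_j\|^2-2\|\rho_i\|^2-2\|\rho_j\|^2\le0.$$
We can therefore move along this line until one entry is integral, without increasing $\Psi$. Repeat until $\lambda$ is integral, and set $z'=\mathbf 1-\lambda$. Now $\Psi(\lambda)=\|W(z'\odot h)-q\|^2$, and the bound follows from $\sqrt{10}<4$. Return the best mask over all guesses. ∎

*Proof of Theorem 1.* Put $\beta=1/(L\sqrt k)$. Let $Q_0=\{x\}$, and let $Q_\ell$ be the set that Lemma 1 gives for $W_\ell$. At layer 0, read $\sigma(x)$ as $x$.

Build a layered graph on these sets. For each $q\in Q_{\ell-1}$, each $q'\in Q_\ell$ with $\|q'\|\le\|q\|$, and each $u$, run Lemma 2 with $h=\sigma(q)$, target $q'$, and $\eta=\|q\|-\|q'\|+\beta$. If it returns a mask $z'$, add an arc from $q$ to $q'$ with label $z'$, size $u$ and error $\|W_\ell(z'\odot h)-q'\|$.

The labels on a path through all layers form a circuit. Since the layer maps are 1-Lipschitz, its score differs from the path's endpoint by at most the total error. By dynamic programming, store a path of least total error for each endpoint and each total size.

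Now fix a circuit $\mathcal C$. Set $q_0=x$, and let $q_\ell$ be the point that Lemma 1 assigns to $g_\ell=z_{\ell-1}\odot\sigma(q_{\ell-1})$. Then
$$\|q_\ell\|\le\|W_\ell g_\ell\|\le\|g_\ell\|\le\|\sigma(q_{\ell-1})\|\le\|q_{\ell-1}\|.$$
The losses $d_\ell=\|q_{\ell-1}\|-\|q_\ell\|$ are nonnegative and sum to at most 1. Lemma 1 gives $\|W_\ell g_\ell-q_\ell\|\le6d_\ell/\sqrt k+3\beta$, so $\|f_{\mathcal C}(x)-q_L\|\le9/\sqrt k$.

The displayed inequalities also show that $z_{\ell-1}$ is admissible for the pair $(q_{\ell-1},q_\ell)$. This pair therefore has an arc of size $|z_{\ell-1}|$ and error at most $10d_\ell/\sqrt k+7\beta$. Hence a stored circuit of size $|\mathcal C|$ has score within $17/\sqrt k$ of $q_L$, and within $26/\sqrt k$ of $f_{\mathcal C}(x)$.

Finally, assign each stored circuit to the point of $W_LT(W_L)$ nearest its score, and keep one smallest circuit per point. This leaves $2^{O(k)}$ entries and adds error at most $18/\sqrt k$. Take $k=\lceil(44/\varepsilon)^2\rceil$. ∎

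*Proof of Theorem 2.* Compute an atlas with $\varepsilon=1/(2\kappa)$. The representative of a γ-robust circuit differs from it in score by at most $\gamma/2$, so it is sufficient. Return the smallest sufficient entry. ∎

### §4.2 Tractability of global queries

**Theorem 3.** Let $t=\min\{L,\log_2(1/\varepsilon)\}$. A uniform ε-atlas with $2^{O(t^3/\varepsilon^2)}$ entries exists and can be computed in randomized time $2^{O(t^3/\varepsilon^2)}\,\mathrm{poly}$.

**Theorem 4.** Let $t=\min\{L,\log_2\kappa\}$. Then γ-MGSC can be solved in randomized time $2^{O(t^3\kappa^2)}\,\mathrm{poly}$.

We first treat a single hidden layer of $n$ units. Let its incoming matrix $U$ have rows $w_j$ and its outgoing matrix $V$ have columns $a_j$. The effect of changing its mask is measured by the seminorm
$$N(c)=\sup_{h\in\mathbb B}\|V(c\odot\sigma(Uh))\|=\sup_{y,h\in\mathbb B}\sum_jc_j\,(y\cdot a_j)\,\sigma(w_j\cdot h).$$
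The key point is that Gaussian noise imitates any given mask in this seminorm with a probability that does not depend on $n$.

**Lemma 3.** In time $2^{O(k)}\,\mathrm{poly}$ one can compute a *menu* of at most $2e^{k/2}$ masks. With probability at least $1-1/(10L)$, every mask $z$ has a menu entry $z'$ with $|z'|\le|z|$ and $N(z-z')\le58/\sqrt k$.

*Proof.* Put $\theta=1/\sqrt k$ and $\mu_j=\|a_j\|\|w_j\|$, so $\sum_j\mu_j\le1$. Coordinates with $\mu_j=0$ do not affect $N$.

*A computable seminorm.* Define $N'$ by maximizing the absolute value of the sum above over $h\in T(U)$ and $y\in T(V^\top)$. Clearly $N'\le N$. For $c\in[-1,1]^n$, replacing $(y,h)$ by $(y',h')$ changes the sum by at most $\|V^\top(y-y')\|+\|U(h-h')\|$. Thus
$$N(c)\le N'(c)+18\theta\qquad\text{for }c\in[-1,1]^n.\tag{3}$$

*A Gaussian estimate.* For a standard Gaussian vector $g$ and any fixed $c$, we claim
$$\mathbb E\,N(c\odot g)\le3\Big(\sum_jc_j^2\mu_j^2\Big)^{1/2}.\tag{4}$$
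Let $\hat a_j,\hat w_j$ be the normalized vectors. Between $(y,h)$ and $(y',h')$, the product $(y\cdot\hat a_j)\sigma(\hat w_j\cdot h)$ changes by at most $|(y-y')\cdot\hat a_j|+|\hat w_j\cdot(h-h')|$. So Fact 1 bounds the left side of (4) by
$$\sqrt2\;\mathbb E\sup_{y,h\in\mathbb B}\sum_jc_j\mu_j\big(g'_j\,y\cdot\hat a_j+g''_j\,\hat w_j\cdot h\big),$$
where $g',g''$ are independent standard Gaussian vectors. This supremum is a sum of two norms, each with second moment $\sum_jc_j^2\mu_j^2$. Since $2\sqrt2<3$, the claim follows.

*Noise imitates every mask.* Set $G_j=\theta g_j/\sqrt{\mu_j}$, with $G_j=0$ when $\mu_j=0$. By (4) and Markov's inequality, the symmetric set $K=\{g:N'(G)\le6\theta\}$ has probability at least $1/2$. For any vector $b$, symmetry gives
$$\Pr[g\in b+K]=e^{-\|b\|^2/2}\,\mathbb E\big[\mathbf 1_K(g)\cosh(b\cdot g)\big]\ge\tfrac12e^{-\|b\|^2/2}.$$
Take $b_j=z_j\sqrt{\mu_j}/\theta$, so that $\|b\|^2\le k$. Then, for every mask $z$,
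$$\Pr[N'(G-z)\le6\theta]\ge\tfrac12e^{-k/2}.\tag{5}$$

*From noise to a small mask.* Call $j$ heavy if $\mu_j>1/k$. One *trial* draws $G$ and does the following for each of the at most $2^k$ binary patterns on the heavy units.

1. Minimize $\sum_j\lambda_j$ over $\lambda\in[0,1]^n$ that follow the pattern, equal 1 on pinned units, and satisfy $N'(G-\lambda)\le6\theta$. This is a linear program with $2^{O(k)}+O(n)$ constraints.
2. If the program is feasible, draw independent bits $Z_j$ with means $\lambda_j$, and record the mask $Z$.

Fix $z$ and suppose the event in (5) occurs. For the pattern of $z$, the optimum satisfies $\sum_j\lambda_j\le|z|$ and $N'(\lambda-z)\le12\theta$.

Let $Z'$ be an independent copy of $Z$. The vector $Z-Z'$ has independent symmetric coordinates and vanishes on heavy units. The other units satisfy $\sum\mu_j^2\le\theta^2$. Apply Jensen's inequality first to $Z'$ and then to the magnitudes $|g_j|$, and use (4):
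$$\mathbb E\,N(Z-\lambda)\le\mathbb E\,N(Z-Z')\le\sqrt{\pi/2}\;\mathbb E\,N\big((Z-Z')\odot g\big)\le4\theta.$$
So $N(Z-\lambda)\le16\theta$ with probability at least $3/4$. By Fact 2, $|Z|\le|z|$ with probability at least $1/2$.

Each trial therefore has probability at least $e^{-k/2}/8$ of recording a mask $Z$ with $|Z|\le|z|$ and $N'(Z-z)\le28\theta$. There are at most $2^n$ masks $z$. By a union bound, $O(e^{k/2}(n+L))$ trials serve all of them with the required probability.

*Shortening the list.* Scan the recorded masks in order of increasing size. Keep a mask if its $N'$-distance from every mask already kept exceeds $12\theta$. The events in (5) for the kept masks are disjoint, so at most $2e^{k/2}$ masks are kept. Every $z$ is within $N'$-distance $40\theta$ of a kept mask that is no larger. Now apply (3). ∎

Menus are needed only for the early layers, because later activations lie close to a single ray.

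**Lemma 4.** Put $A(v,v')=\|v\|\cdot\operatorname{dist}(v',\mathbb R_{\ge0}v)$. In every circuit, all $x,x'\in\mathbb B$ satisfy $A(v_\ell(x),v_\ell(x'))\le2^{1-\ell}$.

*Proof.* The bound is immediate for $\ell=1$. A masked ReLU is positively homogeneous and 1-Lipschitz, so it does not increase $A$. It also produces nonnegative vectors $h,h'$. If $h=0$ there is nothing more to prove. Otherwise write $h'=ch+h_\perp$ with $c\ge0$ and $h_\perp\perp h$, so that $A(h,h')=\|h\|\|h_\perp\|$.

For orthonormal $e,e'$ we have $2\|We\|\|We'\|\le\|We\|^2+\|We'\|^2\le\|W\|_F^2=1$. Hence
$$A(Wh,Wh')\le\|Wh\|\|Wh_\perp\|\le A(h,h')/2,$$
and the lemma follows by induction. ∎

*Proof of Theorem 3.* Assume $L\ge2$, since otherwise there are no hidden units. Put $\delta=\varepsilon/6$ and $s=\min\{L-1,\lceil2\log_2(1/\delta)\rceil\}=O(t)$.

Compute menus for layers $1,\dots,s$ with error $\delta/s$ each, using $k=O(s^2/\delta^2)$. There are $2^{O(s^3/\delta^2)}$ ways to choose one entry per menu. Call each choice a *head*. Replacing the first $s$ hidden masks of a circuit by their representatives, one at a time, does not increase its size and changes its score by at most $\delta$ throughout $\mathbb B$. If $s=L-1$, the heads form the atlas.

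Otherwise fix a head and write $\varphi(x)=v_{s+1}(x)$. Take a test set $T$ for $W_1$ with accuracy $\delta$. Let $x^*\in T$ maximize $\|\varphi\|$, and call the maximum $m$. By Lemma 4, for each $x\in T$ the distance from $\varphi(x)$ to the ray through $\varphi(x^*)$ is at most
$$\min\{m,\ 2^{-s}/m\}\le2^{-s/2}\le\delta.$$
The nearest point has norm at most $m$, so it lies on the segment $[0,\varphi(x^*)]$. Since $\varphi$ is a 1-Lipschitz function of $W_1x$, every $\varphi(x)$ with $x\in\mathbb B$ lies within $2\delta$ of this segment.

Use Theorem 1 to compute a δ-atlas for the network $W_{s+2},\dots,W_L$ at the single input $\sigma(\varphi(x^*))$. Append each of its entries to the head. Any continuation of the head agrees with its representative to within $\delta$ at $\varphi(x^*)$. By homogeneity the two agree to within $\delta$ on the segment. Both are 1-Lipschitz, so they agree to within $5\delta$ at every $\varphi(x)$. The total error is at most $6\delta=\varepsilon$, and sizes have not increased. ∎

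*Proof of Theorem 4.* Let there be $d$ Boolean inputs, and let $\mathcal C$ be a smallest γ-robust circuit.

Suppose $d\ge\kappa^2$. Flipping one input changes $f_{\mathcal C}$ by at most $R\le\kappa\gamma/\sqrt d\le\gamma$. So the output of $\mathcal C$ is constant, and hence so is that of $\mathcal M$. Apply Theorem 2 at the all-zero Boolean input, and delete all $d$ input units from the answer. The result is globally sufficient and no larger than $\mathcal C$.

Suppose $d<\kappa^2$. For each input mask, set the deleted columns of $W_1$ to zero, which does not increase $R$. Compute a uniform atlas with $\varepsilon=1/(2\kappa)$, and test each entry against the original $\mathcal M$ on all $2^d$ inputs. Return the smallest sufficient entry found. If the run for the input mask of $\mathcal C$ succeeds, the representative of $\mathcal C$ passes the test. ∎

The first case shows that a margin on the entire Boolean cube is a strong demand in high dimension. Theorem 3 makes no such demand. For circuits that keep the input layer, scanning one atlas solves the analogue of Problem 1 on any listed dataset. It also gives guarantees on a continuous domain, with no margin assumption.

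**Corollary 1.** For circuits that keep the input layer, let $E(\mathcal C)=\sup_{x\in\mathbb B}\|f_{\mathcal C}(x)-f_{\mathcal M}(x)\|$. Given $\nu\ge0$, within the time bound of Theorem 3 one can find a circuit with $E\le\nu+\varepsilon R$ that is no larger than any circuit with $E\le\nu$.

*Proof.* Normalize so that $R=1$. Compute a uniform $(\varepsilon/3)$-atlas and a test set for $W_1$ with accuracy $\varepsilon/3$. Return the smallest entry whose error on the test set is at most $\nu+\varepsilon/3$. The representative of any circuit with $E\le\nu$ qualifies. Since $f_{\mathcal C}-f_{\mathcal M}$ is a 2-Lipschitz function of $W_1x$, every qualifying entry has $E\le\nu+\varepsilon$. ∎

### §4.3 Optimality of the exponent

**Theorem 5.** For all sufficiently small $\varepsilon$, some MLP with one hidden layer requires $2^{\Omega(1/\varepsilon^2)}$ entries in every uniform ε-atlas.

**Theorem 6.** Under Conjecture 1, neither γ-MLSC nor γ-MGSC has a randomized $2^{o(\kappa^2)}\,\mathrm{poly}$ algorithm. This holds with one input, two hidden layers and one output. It holds even if the returned circuit may be too large by a factor $|\mathcal M|^{1-\zeta}$, for any fixed $\zeta>0$.

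*Proof of Theorem 5.* For a perfect square $n$, take $W_1=I_n/\sqrt n$ and $W_2=\mathbf 1^\top/\sqrt n$. Then $R=1$, and mask $z$ has score $\frac1n\sum_jz_j\sigma(x_j)$. A greedy packing gives $2^{\Omega(n)}$ masks at pairwise Hamming distance at least $n/4$. Of any two, one keeps at least $n/8$ units that the other deletes. At the normalized indicator of those units, their scores differ by at least $1/\sqrt{8n}$. They need distinct representatives whenever $n<1/(32\varepsilon^2)$. ∎

*Proof of Theorem 6.* Take a GAP-3SAT instance, so $n/3\le m\le Dn$. We may assume that the all-false assignment satisfies at most $(1-\alpha)m$ clauses, since otherwise we can answer YES. Put $a=\lceil\sqrt n\rceil$, $b=\lceil\sqrt m\rceil$, $s=\lceil n^{1/\zeta}\rceil$ and $\gamma=\alpha/2$. Build an MLP with one Boolean input $x$.

*First hidden layer.* There are $n$ variable units computing $\sigma(x/a)$ and $s^2$ padding units computing $\sigma(x/s)$. In a given circuit, let $\xi_i\in\{0,1\}$ be $a$ times the activation of variable unit $i$. Let $\pi$ be the sum of the padding activations divided by $s$. This is the fraction of padding units that are active.

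*Second hidden layer.* For each clause, consider each satisfying assignment to its variables, with true set $P$ and false set $F$. Add a pattern unit computing
$$\sigma\Big(\frac1b\Big(1-|P|+\sum_{i\in P}\xi_i-\sum_{i\in F}\xi_i\Big)\Big).$$
It equals $1/b$ if $\xi$ matches the assignment, and 0 otherwise. Also add one bypass unit computing $\sigma(4\pi-2)$.

*Score.* The score is
$$\frac bm\,(\text{sum of pattern activations})+(\text{bypass activation})-1+\gamma.$$

The matrices $W_1$ and $W_3$ have Frobenius norm $O(1)$. The block of $W_2$ from variable units to pattern units has entries of absolute value at most 4, with at most 3 nonzero entries per row and $8D$ per column. Its spectral norm is therefore at most $4\sqrt{24D}$, and its Frobenius norm is $O(\sqrt n)$. The rest of $W_2$, including biases, has Frobenius norm $O(1)$. Thus
$$\kappa=O(\sqrt n),\qquad\kappa_\infty=O(1).\tag{6}$$

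At $x=0$, every circuit has score at most $-\gamma$. At $x=1$, the full network has score at least 1. So the global query coincides with the local query at $x=1$.

If the formula is satisfiable, keep the input, the variable units that are true in a satisfying assignment, and the matching pattern unit of each clause. This circuit has size $O(n)$ and score $\gamma$ at $x=1$, so it is γ-robust.

In a NO instance, any circuit with $\pi\le1/2$ has an inactive bypass and at most $(1-\alpha)m$ active pattern units. Its score is at most $-\gamma$. Every sufficient circuit therefore has more than $s^2/2$ units.

Since $|\mathcal M|=s^2+O(n)$, we have $O(n)\,|\mathcal M|^{1-\zeta}<s^2/2$ for large $n$ (we may assume $\zeta\le1$). Checking the sufficiency and size of the returned circuit thus decides the instance. By (6), this would take time $2^{o(n)}$. ∎

**The margin must be asked of the circuit.** In this construction, divide by $a$ the output bias and all incoming weights and biases of pattern units. Now $R=O(1)$, and the full network still has score at least 1 at $x=1$. The scores of circuits with $\pi\le1/2$ are merely divided by $a$. So the original MLSC remains NP-hard when the network itself has constant normalized margin, and the concession in Problem 1 cannot be dropped.

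### §4.4 Tractability under other norms

**Theorem 7.** For every fixed $1\le p<\infty$, γ-MLSC is FPT and γ-MGSC is randomized FPT in $\kappa_p$ alone.

**Theorem 8.** Both problems are NP-hard when $L=3$ and $\kappa_\infty$ is bounded by an absolute constant, even with the approximation factor of Theorem 6.

Theorem 8 follows from the preceding reduction and (6). For Theorem 7, we show that small singular values can be removed from all layers at once, at a cost that does not grow with depth.

**Lemma 5.** Suppose every $W_\ell$ has spectral norm at most 1, and let $\delta\le1/2$. Set to zero all singular values that are at most $\delta$, in all layers. This changes the score of any circuit on $\mathbb B$ by at most $4\delta/3$.

*Proof.* Let $E_\ell$ be the part removed from $W_\ell$, and put $W_\ell(\theta)=W_\ell-\theta E_\ell$ for $\theta\in[0,1]$. Fix a circuit, an input $x\in\mathbb B$ and a unit vector $y$. Let $F(\theta)$ be the inner product of $y$ with the score. This function is continuous and piecewise polynomial.

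On each piece, the masked ReLUs act as fixed diagonal 0/1 matrices $D_\ell$. With $D_L=I$, define
$$h_0=D_0x,\quad h_\ell=D_\ell W_\ell(\theta)h_{\ell-1},\qquad g_L=y,\quad g_{\ell-1}=D_{\ell-1}W_\ell(\theta)^\top g_\ell.$$
Then $F'(\theta)=-\sum_\ell g_\ell^\top E_\ell h_{\ell-1}$. Let $h_{\ell-1}^-$ and $g_\ell^-$ be the projections onto the row and column spaces of $E_\ell$. We have
$$(1-\delta^2)\|h^-_{\ell-1}\|^2\le\|h_{\ell-1}\|^2-\|h_\ell\|^2.$$
Summing gives $\sum_\ell\|h^-_{\ell-1}\|^2\le4/3$. The same argument run backward gives $\sum_\ell\|g_\ell^-\|^2\le4/3$. Hence
$$|F'(\theta)|\le\delta\sum_\ell\|g_\ell^-\|\|h_{\ell-1}^-\|\le4\delta/3.$$
Integrate over $\theta$. ∎

*Proof of Theorem 7.* Since $\kappa_p$ does not increase with $p$, we may take $p$ to be an integer. Rescale so that all Schatten $p$-norms and $r$ equal 1. Put $\delta=1/(4\kappa_p)$, so that $\gamma\ge4\delta$. Truncate the matrices as in Lemma 5.

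Call a layer *spread* if its second singular value exceeds $\delta$. Such a layer has spectral norm at most $(1-\delta^p)^{1/p}\le e^{-\delta^p/p}$. If a γ-robust circuit exists, the product of the spectral norms is at least $\delta$. We may therefore assume that at most $p\delta^{-p}\ln(1/\delta)$ layers are spread.

After truncation, a spread layer has rank at most $\delta^{-p}$ and Frobenius norm at most $\delta^{-p/2}$. Every other layer has rank at most 1 and Frobenius norm at most 1. The product of the Frobenius norms is thus bounded in terms of $p$ and $\kappa_p$.

Theorems 1 and 3 now give, in FPT time, atlases of the truncated network with absolute error at most $\delta$. In the original network, the scores of a circuit and its representative differ by at most $\delta+8\delta/3<\gamma$. Finish as in Theorems 2 and 4, testing entries in the original network. The case distinction in Theorem 4 works with $\kappa_p$ because Schatten norms dominate the spectral norm. ∎

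## §5 Discussion

A network has exponentially many circuits. At a fixed resolution relative to its weights, however, it has only a bounded number of distinguishable ones, and small representatives of all of them can be found. The uniform atlas is computed from the weights before any inputs of interest are chosen, so it can be reused across queries. In this regime, observing the weights does lead to efficient queries.

The parameter is also one that training can influence. By the AM–GM inequality, $R\le(\sum_\ell\|W_\ell\|_F^2/L)^{L/2}$, and the sum is essentially the weight-decay penalty. Adding width cannot increase the least penalty needed to fit a dataset with a given margin. So for minimum-penalty networks on a fixed task, at fixed depth and $\gamma$, our algorithms run in polynomial time however wide the networks become. Theorem 8 shows that controlling spectral norms gives no such guarantee.

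These results classify complexity and are not yet practical methods. The constants are large, and so is $\kappa$ in most deployed models. Lemma 4 shows that bounded $\kappa$ is a strong restriction on very deep networks. A smallest robust circuit may itself be large, and we have treated only zero ablation in ReLU networks. One quantitative gap remains in the Frobenius case: we do not know whether global queries at unbounded depth need the factor $\log^3\kappa$ in the exponent.
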